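\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Solve}{Solve}

\begin{document}

\title{A Short Proof of the Coreset Bound\\ for Triangulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Zhang and Chin gave a coreset algorithm for $\ell_\infty$ triangulation under the Euclidean reprojection error. It repeatedly inserts the worst-fitting measurement, solves the enlarged subproblem exactly, and advances a counter whenever a geometric test is passed. Their main theorem says that, for $\epsilon<2$, the best estimate found within $\lceil 2/\epsilon\rceil$ values of the counter has error at most $1+\epsilon$ times the optimum. The known proof uses five geometric lemmas and then derives and solves a quadratic recurrence. In this paper, we prove the same bound, for the same algorithm, by examining a single iteration. If $\delta_m$ is the optimal value of the $m$-th subproblem, we take the $m\ge2$ that minimises $(1+2/m)\delta_m$, and check in a few lines that the estimate entering that iteration is already accurate enough. There is no recurrence and no induction, and one derivative replaces the five lemmas. A separate example shows that the theorem becomes false if either the test or the restriction $\epsilon<2$ is dropped.
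\end{abstract}

\begin{IEEEkeywords}
Coresets, approximation, multiple view geometry, triangulation.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:introduction}}

\IEEEPARstart{A}{} scene point in a large reconstruction may be visible in hundreds of images, yet a handful of them usually fix its position. It is natural to look for such a handful, and to ask how much accuracy is lost by ignoring the rest.

This paper is about the \emph{proof} of one such accuracy guarantee. The setting is $\ell_\infty$ triangulation~\cite{hartley2004}, in which the camera matrices are given and the point is placed so that its largest reprojection error is as small as possible. The objective is quasiconvex, and can be minimised globally through a sequence of convex programs~\cite{kahl2008,ke2007}. These programs grow with the number of views.

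Zhang and Chin~\cite{zhang2017} proposed to run the solver only on a greedily grown subset of the views, called a \emph{coreset}, and proved a $(1+\epsilon)$ approximation bound. Their method descends from the farthest-point algorithm for minimum enclosing balls. For that problem, B\u{a}doiu, Har-Peled and Indyk~\cite{badoiu2002} combined an obtuse-angle lemma with the triangle inequality to obtain coresets of size $O(1/\epsilon^2)$. B\u{a}doiu and Clarkson~\cite{badoiu2003,badoiu2008} reached $O(1/\epsilon)$; the analysis in~\cite{badoiu2003} rests on the recurrence $\lambda_t\ge(1+\lambda_{t-1}^2)/2$ for a normalised radius. Related methods for enclosing balls have been analysed through the Frank--Wolfe algorithm~\cite{clarkson2010} and, recently, by a short telescoping sum~\cite{goodwin2026}. These analyses measure all distances in one space, whereas in triangulation each camera has its own image plane.

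The only proof that we know for triangulation is that of~\cite{zhang2017}. It first establishes an obtuse-angle property through five lemmas, using backprojected cones, their tangent planes and support sets. It then follows B\u{a}doiu and Clarkson: it assumes that every estimate is poor, balances two lower bounds to obtain the recurrence, passes to reciprocals, and unrolls the result. The contradiction arrives one iteration after the algorithm has stopped.

\subsection{Contributions}

We give a direct proof of the main theorem of Zhang and Chin~\cite[Theorem~2]{zhang2017}, with the same constant. As in their paper, the error is Euclidean, the subproblems are solved exactly, the algorithm includes their rule for skipping steps, and the counter is allowed at least one step ($\epsilon<2$).

The proof selects one iteration by minimising $(1+2/m)\delta_m$, where $\delta_m$ is the value of the $m$-th subproblem. Comparing $m$ with $m-1$ shows that the projections move little in this iteration. Comparing $m$ with the last index then gives the bound. This replaces the whole B\u{a}doiu--Clarkson derivation, and it involves only iterations that are actually executed. The obtuse-angle property follows from one derivative.

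The two inequalities that we apply to the selected iteration are not new. They go back to~\cite{badoiu2002} and were carried over to cameras in~\cite{zhang2017}. Minimising a perturbed quantity in order to find a point of small slope is also a familiar device, as in Ekeland's principle~\cite{ekeland1974}. Our contribution is the selection that makes these two inequalities suffice for the $2/\epsilon$ bound.

Separately from the proof, Sec.~\ref{sec:size} shows that the skipping rule cannot be removed from the theorem, a question left open in~\cite{zhang2017}.

\section{Background}\label{sec:background}

The data are $N\ge4$ cameras $\bP_i\in\mathbb{R}^{3\times4}$ and measurements $\bu_i\in\mathbb{R}^2$, indexed by $\cX=\{1,\dots,N\}$. Write $\bP_i^{1:2}$ for the top two rows of $\bP_i$, $\bP_i^3$ for the bottom row, and $\tilde{\bx}$ for $\bx\in\mathbb{R}^3$ with a $1$ appended. The projection, the reprojection error and the overall error are
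\begin{gather*}
f_i(\bx)=\frac{\bP_i^{1:2}\tilde{\bx}}{\bP_i^3\tilde{\bx}},\qquad
r_i(\bx)=\|\bu_i-f_i(\bx)\|_2,\\
R(\bx)=\max_{i\in\cX}r_i(\bx).
\end{gather*}
For $\cC\subseteq\cX$, let $\Solve(\cC)$ return a minimiser and the minimum value of
\begin{align}\label{equ:triang}
\min_{\bx}\;\max_{i\in\cC}\;r_i(\bx)\quad\text{subject to}\quad\bP_i^3\tilde{\bx}>0\;\;\forall\,i\in\cC.
\end{align}
The constraints place $\bx$ in front of the cameras. Triangulation is the case $\cC=\cX$, and its minimum value is denoted by $\delta^*$.

As in~\cite{zhang2017}, we take the minima to be attained and the projections that the algorithm evaluates to be defined. Minimisers need not be unique. Nothing below changes if every subproblem carries all $N$ constraints. We use one property of~\eqref{equ:triang}, which is clear from the definition.

\begin{property}[Monotonicity]\label{prop:mono}
The minimum value of~\eqref{equ:triang} does not decrease when $\cC$ is enlarged. In particular, it never exceeds $\delta^*$.\qed
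\end{property}

\section{Coreset Algorithm}\label{sec:coreset}

We recall the algorithm in Sec.~\ref{sec:alg}, check that it stops in Sec.~\ref{sec:conv}, and prove the bound in Sec.~\ref{sec:approx}. The later subsections are not needed for the proof.

\subsection{Main Operation}\label{sec:alg}

Algorithm~\ref{alg:coreset} is Algorithm~1 of~\cite{zhang2017} with the amendment, listed there as Algorithm~2, under which the theorem is proved. Each pass of the loop inserts the datum $q$ of largest error and solves again. The counter advances only if the projection moves no further in image $q$ than in a certain image $j$. Otherwise the step is \emph{skipped}: the insertion is kept, but it is not counted.

\begin{algorithm}[ht]
\caption{The coreset algorithm of Zhang and Chin.}\label{alg:coreset}
\begin{algorithmic}[1]
\REQUIRE Data $\{\bP_i,\bu_i\}_{i=1}^N$ and a tolerance $\epsilon\ge0$.
\STATE $T\leftarrow\lceil2/\epsilon\rceil$, with $T=\infty$ if $\epsilon=0$.
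\STATE $\cC_1\leftarrow$ four random indices.
\STATE $(\bx_1,\delta_1)\leftarrow\Solve(\cC_1)$,\quad $t\leftarrow2$.
\WHILE{$t\le T$}
\STATE $q\leftarrow\argmax_{i\in\cX}r_i(\bx_{t-1})$.
\STATE \textbf{if} $r_q(\bx_{t-1})\le\delta_{t-1}$ \textbf{return} $(\cC_{t-1},\bx_{t-1},\delta_{t-1})$.\label{step:early}
\STATE $\cC'\leftarrow\cC_{t-1}\cup\{q\}$,\quad $(\by,\delta')\leftarrow\Solve(\cC')$.
\STATE $k_i\leftarrow\|f_i(\by)-f_i(\bx_{t-1})\|_2$ for $i\in\cC'$.
\STATE Pick $j\in\cC_{t-1}$ with $r_j(\bx_{t-1})=\delta_{t-1}$ and\\ $k_j^2\le r_j(\by)^2-\delta_{t-1}^2$.\label{step:j}
\IF{$k_q\le k_j$}\label{step:test}
\STATE $(\cC_t,\bx_t,\delta_t)\leftarrow(\cC',\by,\delta')$,\quad $t\leftarrow t+1$.
\ELSE
\STATE $(\cC_{t-1},\bx_{t-1},\delta_{t-1})\leftarrow(\cC',\by,\delta')$.
\ENDIF
\ENDWHILE
\RETURN a triple $(\cC,\bx,\delta)$ with the least $R(\bx)$ among all those computed.\label{step:return}
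\end{algorithmic}
\end{algorithm}

Two details of the listing deserve comment.
\begin{enumerate}
\item In~\cite{zhang2017}, $j$ is a datum with $r_j(\bx_{t-1})=\delta_{t-1}$ for which the triangle $\bu_j,f_j(\bx_{t-1}),f_j(\by)$ is obtuse at its middle vertex. By the cosine rule, Step~\ref{step:j} admits every such choice, and right angles as well. Lemma~\ref{lem:j} will show that a choice always exists.
\item The pseudo-code of~\cite{zhang2017} records the best estimate by its index, although a skipped step can overwrite that entry. Step~\ref{step:return} retains the best estimate itself, which is how the output is used in the proof and in Sec.~3.5 of that paper.
\end{enumerate}

\subsection{Termination}\label{sec:conv}

A pass that gets beyond Step~\ref{step:early} has $r_q(\bx_{t-1})>\delta_{t-1}$, so $q\notin\cC_{t-1}$. Hence there are at most $N-4$ such passes, and the algorithm stops. If it stops at Step~\ref{step:early}, as it must when $\epsilon=0$, then Property~\ref{prop:mono} gives
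\begin{align}\label{equ:early}
R(\bx_{t-1})\le\delta_{t-1}\le\delta^*.
\end{align}

\subsection{Coreset Approximation}\label{sec:approx}

The following is the main theorem of~\cite{zhang2017}.

\begin{theorem}\label{thm:coreset}
Let $0\le\epsilon<2$. On every run of Algorithm~\ref{alg:coreset}, the returned estimate $\hat{\bx}$ satisfies
\begin{align}\label{equ:bound}
\max_{i\in\cX}\;r_i(\hat{\bx})\le(1+\epsilon)\,\delta^*.
\end{align}
\end{theorem}

In words, a point fitted to the coreset alone fits all the views almost as well as any point can. The condition $\epsilon<2$ says that the loop is entered; Zhang and Chin likewise claim no bound for the initial subset~\cite[Sec.~4.2]{zhang2017}.

We first verify that Step~\ref{step:j} can be carried out. This is the non-strict form of~\cite[Lemma~5]{zhang2017}, and we obtain it as a first-order optimality condition.

\begin{lemma}\label{lem:j}
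Let $(\bx,\delta)=\Solve(\cC)$, let $\by$ be feasible for~\eqref{equ:triang}, and put $k_i=\|f_i(\by)-f_i(\bx)\|_2$. Then some $j\in\cC$ has $r_j(\bx)=\delta$ and $k_j^2\le r_j(\by)^2-\delta^2$.
\end{lemma}
\begin{proof}
The segment from $\bx$ to $\by$ is feasible. By the quotient rule, the derivative of $f_i$ at $\bx$ along $\by-\bx$ is $\mu_i\,(f_i(\by)-f_i(\bx))$, where $\mu_i=\bP_i^3\tilde{\by}/\bP_i^3\tilde{\bx}>0$. The derivative of $r_i^2$ is therefore
\begin{multline*}
2\mu_i\,\langle f_i(\bx)-\bu_i,\;f_i(\by)-f_i(\bx)\rangle\\
=\mu_i\left(r_i(\by)^2-r_i(\bx)^2-k_i^2\right).
\end{multline*}
It cannot be negative for all $i\in\cC$ with $r_i(\bx)=\delta$, since a small step towards $\by$ would then bring every error in $\cC$ below $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
By~\eqref{equ:early}, we may assume that the algorithm reaches Step~\ref{step:return}, so that $2\le T<\infty$. Let $\bx_t$ and $\delta_t$ denote the last values stored in these variables. Choose
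\begin{align*}
m\in\{2,\dots,T\}\quad\text{to minimise}\quad(1+2/m)\,\delta_m,
\end{align*}
and consider the pass that raised the counter from $m$ to $m+1$. It started from $\bx_{m-1}$, and it had $k_q\le k_j$. Since $\cC_m$ can only have grown afterwards, both $r_q(\by)$ and $r_j(\by)$ are at most $\delta'\le\delta_m$. The triangle inequality in image $q$ and Step~\ref{step:j} thus give
\begin{gather}
R(\bx_{m-1})=r_q(\bx_{m-1})\le r_q(\by)+k_q\le\delta_m+k_j,\label{equ:tri}\\
k_j^2\le\delta_m^2-\delta_{m-1}^2.\label{equ:pyth}
\end{gather}

We claim that $k_j\le2\delta_m/m$. For $m=2$ this is immediate from~\eqref{equ:pyth}. For $m>2$, minimality gives $\frac{m+2}{m}\delta_m\le\frac{m+1}{m-1}\delta_{m-1}$, that is, $\delta_m-\delta_{m-1}\le\frac{2\delta_m}{m(m+1)}$. Hence
\begin{align*}
k_j^2\le2\delta_m(\delta_m-\delta_{m-1})\le(2\delta_m/m)^2,
\end{align*}
as claimed. Now~\eqref{equ:tri} and minimality yield
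\begin{align}\label{equ:final}
R(\bx_{m-1})\le(1+2/m)\,\delta_m\le(1+2/T)\,\delta_T.
\end{align}
Since $R(\hat{\bx})\le R(\bx_{m-1})$, $2/T\le\epsilon$ and $\delta_T\le\delta^*$, this proves~\eqref{equ:bound}.
\end{proof}

\subsection{Anytime Operation}\label{sec:anytime}

The tolerance affects only when the loop stops, so~\eqref{equ:final} applies to every initial part of a run. As soon as the counter has passed an integer $t\ge2$,
\begin{align}\label{equ:anytime}
\min_{1\le s<t}R(\bx_s)\le(1+2/t)\,\delta_t\le(1+2/t)\,\delta^*.
\end{align}
This contains the backtracking bound of~\cite[Sec.~3.5]{zhang2017}. It also shows that the final evaluation of $R(\bx_t)$, which is required there, can be omitted.

\subsection{Skipped Steps and the Size of the Coreset}\label{sec:size}

One might hope that Theorem~\ref{thm:coreset} survives when every pass is counted. The next example shows that it does not.

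\begin{proposition}\label{prop:example}
For every integer $n\ge1$ and every $K\ge1$, there is an instance with $N=n+4$, and a choice of $\cC_1$, on which repeated insertion of the datum of largest error produces $n+1$ estimates, the first $n$ of which have $R>K\delta^*$.
\end{proposition}
\begin{proof}
Fix $w_1>\dots>w_n>K+2$. For a small $\eta>0$, put
\begin{align*}
z_\ell=\eta^\ell,\qquad d_\ell=\frac{1-z_\ell}{1+z_\ell},\qquad c_i=\frac{(w_i-d_i)z_i}{d_i},
\end{align*}
where $0\le\ell\le n$ and $1\le i\le n$. Each datum has a camera $[\,\mathbf{I}\mid(b,0,c)^{\top}]$ and a measurement $(w,0)$. The set $\cC_1$ consists of two copies each of $(b,c,w)=(2,1,1)$ and $(-2,1,-1)$, labelled $+$ and $-$. The other data are $(w_ic_i,c_i,w_i)$, labelled $i=1,\dots,n$. At a point $(X,Y,Z)$ in front of the respective cameras,
\begin{align*}
r_\pm=\frac{\|(X\pm(1-Z),Y)\|_2}{Z+1},\qquad
r_i=\frac{\|(X-w_iZ,Y)\|_2}{Z+c_i}.
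\end{align*}
Let $\cS_\ell$ consist of $\cC_1$ and the data labelled $1,\dots,\ell$. Let $\bp_\ell=(0,0,z_\ell)$, which is in front of all the cameras.

At $\bp_\ell$ we have $r_\pm=d_\ell$, and also $r_\ell=d_\ell$ if $\ell\ge1$. As $\eta\to0$, we have $d_i\to1$ and $c_i/z_i\to w_i-1$ for $i\ge1$. Thus $r_i(\bp_\ell)$ tends to $0$ for $i<\ell$ and to $w_i$ for $i>\ell$. For small $\eta$, therefore, the largest error of $\bp_\ell$ on $\cS_\ell$ is $d_\ell$. If $\ell<n$, its largest error overall occurs only at datum $\ell+1$, and exceeds $K$.

Next, $\bp_\ell$ is the unique minimiser on $\cS_\ell$. For $\ell=0$, it is the only point with $r_+=r_-=0$. For $\ell\ge1$, a feasible point with $r_+,r_-,r_\ell\le d_\ell$ satisfies
\begin{align*}
|X|+1-Z\le d_\ell(Z+1),\qquad w_\ell Z-X\le d_\ell(Z+c_\ell).
\end{align*}
These rearrange to
\begin{align*}
|X|\le(1+d_\ell)(Z-z_\ell),\qquad(w_\ell-d_\ell)(Z-z_\ell)\le X.
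\end{align*}
As $w_\ell-d_\ell>2>1+d_\ell$, they force $Z=z_\ell$ and $X=0$. Then $r_+\le d_\ell$ forces $Y=0$.

The successive estimates are thus $\bp_0,\dots,\bp_n$, and $\delta^*=d_n<1$.
\end{proof}

Taking $K=1+\epsilon$ with $\epsilon>0$ has three consequences, each for this choice of $\cC_1$.
\begin{enumerate}
\item If every pass were counted, only $T$ estimates would be computed, and~\eqref{equ:bound} would fail for $n=T$. The test in Step~\ref{step:test} therefore cannot be dropped.
\item If $\epsilon\ge2$, only one estimate is computed, and~\eqref{equ:bound} fails for $n=1$.
\item If $\epsilon<2$, Theorem~\ref{thm:coreset} forces the output $\bp_n$, whose coreset is all of $\cX$. So the size of the output has no worst-case bound in terms of $\epsilon$ alone. This is consistent with the size estimate of~\cite[Sec.~3.4]{zhang2017}, which rests on an assumption about how often steps are skipped.
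\end{enumerate}

\section{Conclusions and Open Questions}

The coreset bound of Zhang and Chin follows from one derivative and one well-chosen iteration. Their skipping rule and the restriction $\epsilon<2$ are both needed for the statement to be true. Two questions remain:
\begin{itemize}
\item The cameras in Proposition~\ref{prop:example} see the point at widely different depths. Which conditions on the cameras bound the number of skipped steps independently of $N$?
\item Our proof makes no use of the scene being three-dimensional. Whether this can improve the rate $2/t$ in~\eqref{equ:anytime}, as asked in~\cite{zhang2017}, is not settled here.
\end{itemize}

\begin{thebibliography}{10}

\bibitem{hartley2004}
R.~Hartley and F.~Schaffalitzky, ``$L_\infty$ minimization in geometric reconstruction problems,'' in \emph{Proc. IEEE Conf. Computer Vision and Pattern Recognition}, 2004.

\bibitem{kahl2008}
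F.~Kahl and R.~Hartley, ``Multiple-view geometry under the $L_\infty$-norm,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~30, no.~9, pp.~1603--1617, 2008.

\bibitem{ke2007}
Q.~Ke and T.~Kanade, ``Quasiconvex optimization for robust geometric reconstruction,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~29, no.~10, pp.~1834--1847, 2007.

\bibitem{zhang2017}
Q.~Zhang and T.-J.~Chin, ``Coresets for triangulation,'' arXiv:1707.05466, 2017.

\bibitem{badoiu2002}
M.~B\u{a}doiu, S.~Har-Peled, and P.~Indyk, ``Approximate clustering via core-sets,'' in \emph{Proc. 34th ACM Symp. Theory of Computing}, 2002, pp.~250--257.

\bibitem{badoiu2003}
M.~B\u{a}doiu and K.~L.~Clarkson, ``Smaller core-sets for balls,'' in \emph{Proc. 14th ACM-SIAM Symp. Discrete Algorithms}, 2003, pp.~801--802.

\bibitem{badoiu2008}
M.~B\u{a}doiu and K.~L.~Clarkson, ``Optimal core-sets for balls,'' \emph{Computational Geometry}, vol.~40, no.~1, pp.~14--22, 2008.

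\bibitem{clarkson2010}
K.~L.~Clarkson, ``Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm,'' \emph{ACM Trans. Algorithms}, vol.~6, no.~4, art.~63, 2010.

\bibitem{goodwin2026}
A.~Goodwin and A.~S.~Lewis, ``Minimal enclosing balls via geodesics,'' arXiv:2603.15488, 2026.

\bibitem{ekeland1974}
I.~Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol.~47, no.~2, pp.~324--353, 1974.

\end{thebibliography}

\end{document}
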